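\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{On the Convergence of Adaptive-Weight Sampling:\\ A Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the convergence theorem of Haimovich, Karamshuk, Linder, Tax and Vojnovi\'c for Adaptive-Weight Sampling (AWS), with the same constants and under the same assumptions. Their condition on the sampling probability says that no realized step exceeds a fixed multiple of Polyak's step size. This yields a deterministic inequality that is linear in the step sizes, and the theorem follows by taking its expectation. No second moment and no recursion for expected distances is needed. The same inequality, applied to affine functions, proves their theorem on constant-weight sampling with the squared hinge loss, with one assumption removed. It also gives an exponential tail bound for the total excess loss of AWS when the losses have a common minimizer.
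\end{abstract}

\section{Introduction}

Labels are often the expensive part of a training set. A streaming active learner saves on them by tossing a coin for each arriving point, with a bias that depends on the loss or the uncertainty of the current model. It requests the label and makes a stochastic gradient descent (SGD) update only when the coin selects the point. The question is how rarely the learner can sample while retaining a convergence guarantee.

Haimovich et al.~\cite{hkltv} studied this question for several sampling rules. Their main result, Theorem~3.6, concerns their algorithm \emph{Adaptive-Weight Sampling (AWS)}, whose random step size has the capped stochastic Polyak's step size as its mean. For smooth convex losses, it bounds the average excess loss over $n$ iterations by a multiple of the excess loss of a reference parameter plus a term of order $1/n$. By a separate argument, their Theorem~3.1 gives a rate of order $1/n$ for a constant step size, the squared hinge loss and linearly separable data.

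Both arguments begin by averaging over the coin, and then balance a first-moment term against a second-moment term. We show that the balancing can be omitted. In both algorithms, every step that is actually taken is short enough for Polyak's deterministic argument to apply. Probability is needed only at the end, to replace each coin by its mean.

\subsection{Summary of our Contributions}

$\bullet$ We prove the AWS theorem at full strength (Theorem~\ref{thm:aws}). The proof uses a deterministic lemma, itself proved in one display, followed by a single expectation. The complete argument is in Appendices~\ref{app:lemma} and~\ref{app:aws}.

$\bullet$ We show that the squared hinge theorem is an instance of the same lemma (Theorem~\ref{thm:hinge}). This replaces the two lemmas and the pair of auxiliary conditions used for it in \cite{hkltv}, and removes the upper bound assumed there on the sampling probability.

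$\bullet$ We shorten the verification of the sampling rules for logistic regression (Corollary~\ref{cor:logistic}), and we obtain a high-probability bound for AWS that needs no bound on the importance weights (Corollary~\ref{cor:tail}).

\subsection{Related Work}

The only earlier proof of the AWS theorem that we know of is the one in \cite{hkltv}. The treatment of the squared hinge loss there extends an argument of Raj and Bach~\cite{raj} for uncertainty sampling. Dividing by the sampling probability, as AWS does, is the principle of importance weighted active learning \cite{iwal}.

The distance estimate in our lemma goes back to Polyak~\cite{polyak}. Loizou et al.~\cite{loizou} used it for the stochastic Polyak's step size, together with the upper and lower bounds on that step size which we also use; see also \cite{handbook}. Orabona and D'Orazio~\cite[Remark~3]{orabona} point out that such proofs bound the regret on arbitrary loss sequences, as in the analysis of passive-aggressive algorithms \cite{pa}. The smooth convex guarantees for capped Polyak steps do not cover AWS, because they concern realized step sizes lying between two positive constants. An AWS step size is zero on a skipped point and can be arbitrarily large on a sampled one.

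Summing a deterministic inequality over the queried rounds and averaging afterwards is the method of Cesa-Bianchi, Gentile and Zaniboni~\cite{cgz} for the selective sampling perceptron. We claim neither this method nor the distance estimate as new. Our contribution is the reduction of both theorems of \cite{hkltv} to them. Closest to our tail bound is the work of Galli, Parletta and Paudice~\cite{galli}, who derive high-probability rates for SGD under interpolation, including with Polyak's step size, from the pathwise decrease of the distance to a minimizer.

\section{Problem Statement}

Let $(x_1,y_1),(x_2,y_2),\ldots$ be labeled points with common distribution $\mathcal{D}$, each independent of everything preceding it, and let $(x,y)$ be a further independent draw. The loss $\ell(x,y,\theta)$ is differentiable and bounded below as a function of $\theta\in\R^d$. From a fixed $\theta_1$, the learner computes
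\begin{equation}
\theta_{t+1}=\mathcal{P}_{\Theta_0}\big(\theta_t-z_t\nabla_\theta\ell(x_t,y_t,\theta_t)\big),\qquad z_t=\gamma_tB_t.
\label{eq:sgd}
\end{equation}
Here $\mathcal{P}_{\Theta_0}$ is the Euclidean projection onto a closed convex set $\Theta_0$, which may be all of $\R^d$, and $B_t\in\{0,1\}$ indicates whether point $t$ is sampled. Let $\mathcal{F}_t$ be generated by the first $t$ points and $B_1,\ldots,B_{t-1}$. Given $\mathcal{F}_t$, the coin $B_t$ has mean $\pi_t=\pi(x_t,y_t,\theta_t)$. Thus
\begin{equation}
\E[B_tW]=\E[\pi_tW]\quad\text{for every $\mathcal{F}_t$-measurable } W\geq0.
\label{eq:coin}
\end{equation}

In \emph{Constant-Weight Sampling}, $\gamma_t$ is a constant $\gamma$. \emph{Adaptive-Weight Sampling} has parameters $\beta,\rho>0$. Wherever $\nabla_\theta\ell(x,y,\theta)\neq0$, define
\[
\psi(x,y,\theta)=\frac{\|\nabla_\theta\ell(x,y,\theta)\|^2}{\ell(x,y,\theta)-\ell_{\inf}(x,y)},
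\qquad\text{where }\ \ell_{\inf}(x,y)=\inf_{\theta'\in\R^d}\ell(x,y,\theta').
\]
With $\psi_t=\psi(x_t,y_t,\theta_t)$, Polyak's step size is $1/\psi_t$, and AWS takes
\[
\gamma_t=\zeta_t/\pi_t,\qquad \zeta_t=\beta\min\{1/\psi_t,\rho\}.
\]
If the gradient vanishes, it takes $\gamma_t=\zeta_t=0$. In either case $\E[z_t\mid\mathcal{F}_t]=\zeta_t$.

\paragraph{Additional Assumptions and Notation}
All functions are measurable, $\theta^*$ is a fixed point of $\Theta_0$, and $\bar\theta_n=\frac1n\sum_{t=1}^n\theta_t$. A function $f$ on $\R^d$ is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. Integrating the gradient along a segment then gives
\begin{equation}
f(\theta+v)\leq f(\theta)+\nabla f(\theta)^\top v+\tfrac L2\|v\|^2.
\label{eq:smooth}
\end{equation}
For linear classifiers we take $y\in\{-1,1\}$ and $\|x\|\leq R$. We then write the loss and the sampling probability as functions of $u=yx^\top\theta$, and put $u_t=y_tx_t^\top\theta_t$.

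\section{Convergence Rate Guarantees}

We state the guarantees for the two sampling schemes in turn. Both come from Lemma~\ref{lem:path}, a deterministic bound for gradient steps of size at most $2(1-c)$ times Polyak's step size.

\subsection{Constant-Weight Sampling}

The first result is Theorem~3.1 of \cite{hkltv} without its assumption that $\pi(u)\leq\beta/2$.

\begin{theorem}\label{thm:hinge}
Let $\ell(u)=\frac12\max\{1-u,0\}^2$. Suppose that $yx^\top\theta^*\geq\rho^*>1$ almost surely and $\|\theta_1-\theta^*\|\leq S$. Fix $\beta\in(0,2]$ and $\mu\geq\sqrt2/(\rho^*-1)$, and suppose that
\[
\pi(u)\geq\pi^*(\ell(u))\ \text{ for } u\leq1,\qquad\text{where }\ \pi^*(v)=\frac\beta2\cdot\frac{\mu\sqrt v}{1+\mu\sqrt v}.
\]
Then Constant-Weight Sampling with $\gamma=1/R^2$ satisfies
\[
\E\big[\ell(yx^\top\bar\theta_n)\big]\leq\E\Big[\frac1n\sum_{t=1}^n\ell(u_t)\Big]\leq\frac{R^2S^2}{\beta n}.
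\]
If $\pi(u)=\pi^*(\ell(u))$ for all $u$, then also $\E\big[\sum_{t=1}^nB_t\big]\leq\frac12\min\{RS\mu\sqrt{\beta n},\,\beta n\}$.
\end{theorem}

The idea is to view the update as a gradient step on the affine function $\theta\mapsto\rho^*-y_tx_t^\top\theta$. For this function the step never exceeds Polyak's, whatever the sampling probability is. This is why only a lower bound on $\pi$ is needed.

\subsection{Adaptive-Weight Sampling}

The main result is Theorem~3.6 of \cite{hkltv}.

\begin{theorem}\label{thm:aws}
Let $\ell(x,y,\cdot)$ be convex and $L$-smooth for all $x,y$, and let $\E[\ell(x,y,\theta^*)-\ell_{\inf}(x,y)]\leq\Lambda^*$. Suppose that $c\in(0,1)$ and that, wherever $\nabla_\theta\ell(x,y,\theta)\neq0$,
\begin{equation}
\pi(x,y,\theta)\geq\frac{\beta}{2(1-c)}\min\{\rho\,\psi(x,y,\theta),1\}.
\label{eq:pi}
\end{equation}
Then, with $\kappa=\beta\min\{1/(2L),\rho\}$, AWS satisfies, for every $n\geq1$,
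\[
\E\Big[\frac1n\sum_{t=1}^n\big(\ell(x_t,y_t,\theta_t)-\ell_{\inf}(x_t,y_t)\big)\Big]
\leq\frac{\rho\beta}{c\kappa}\Lambda^*+\frac{\|\theta_1-\theta^*\|^2}{2c\kappa n}.
\]
\end{theorem}

In \cite{hkltv}, $\ell_{\inf}(x_t,y_t)$ is written as the loss at a minimizer. We use the infimum, which also covers the logistic loss, where no minimizer exists.

Condition~\eqref{eq:pi} is a rearrangement of $\gamma_t\leq2(1-c)/\psi_t$. Hence Lemma~\ref{lem:path} applies to every run of AWS. Its conclusion is linear in $z_t$, so all that remains is to bound the mean $\zeta_t$.

\paragraph{Loss and Uncertainty-based Sampling for Linear Binary Classifiers}
The next statement contains Corollaries~3.7 and~3.8 of \cite{hkltv}.

\begin{corollary}\label{cor:logistic}
Let $\ell(u)=\log(1+e^{-u})$, let $L'$ be a Lipschitz constant of $\ell'$, and let $L=L'R^2$. Condition~\eqref{eq:pi}, and hence the bound of Theorem~\ref{thm:aws}, holds for a sampling probability of either of the following forms:
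\begin{enumerate}
\item[(a)] $\pi(u)=\omega/(1+e^u)$, where $\beta/(4(1-c)L')\leq\omega\leq1$ and $\rho=1/(2L)$;
\item[(b)] $\pi(u)=\frac{\beta}{2(1-c)}\min\Big\{\frac{\rho R^2}{H(a)+(1-a)|u|},1\Big\}$, where $a\in(0,1/2]$ and $H(a)=a\log\frac1a+(1-a)\log\frac1{1-a}$.
\end{enumerate}
\end{corollary}

\paragraph{A High-Probability Bound}
Since the lemma holds on every run, it controls more than the mean of the total loss.

\begin{corollary}\label{cor:tail}
Suppose that the assumptions of Theorem~\ref{thm:aws} hold with $\Lambda^*=0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^\infty\big(\ell(x_t,y_t,\theta_t)-\ell_{\inf}(x_t,y_t)\big)\leq\frac{\|\theta_1-\theta^*\|^2}{c\kappa}\log\frac e\delta.
\]
\end{corollary}

\section{Conclusion}

The guarantees for AWS and for constant-weight sampling with the squared hinge loss follow by averaging one deterministic inequality. For AWS, the proof needs only that the realized step size is at most $2(1-c)$ times Polyak's, and that its conditional mean lies between two positive constants. A natural next question is which rules based on estimated losses can meet these two requirements with the fewest labels.

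\appendix

\section{Appendix: Proofs and Discussion}

\subsection{Limitations \& Discussion}

The published proof of the AWS theorem is already short, and ours shares its analytic ingredients: expansion of a squared distance, convexity, and the bound $\psi\leq2L$. What we remove is the stochastic recursion. The proof in \cite{hkltv} computes two conditional moments of $z_t$, regroups the resulting terms around a minimizer of each loss, estimates the combined coefficient $\gamma_t\pi_t(2-\gamma_t\psi_t)$, and sums a recursion for $\E\|\theta_t-\theta^*\|^2$. Below, the squared step sizes and the distances are gone before any expectation is taken. The only probabilistic step is \eqref{eq:coin}, applied to nonnegative terms, so no integrability has to be checked.

The saving is larger for Theorem~\ref{thm:hinge}. Its original proof passes through Assumption~A.1 and Lemmas~A.2 and~A.3 of \cite{hkltv}, which impose one condition on the first moment and another on the second. The second condition is the source of the assumption $\pi\leq\beta/2$.

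We do not reprove Theorem~3.3 of \cite{hkltv}, which applies a known SGD bound under a variance assumption, or the further results in its appendix.

\subsection{A Deterministic Convergence Rate Lemma}\label{app:lemma}

\begin{lemma}\label{lem:path}
Let $f_1,\ldots,f_n$ be differentiable convex functions on $\R^d$, and let $\theta_{t+1}=\mathcal{P}_{\Theta_0}(\theta_t-s_tg_t)$ with $g_t=\nabla f_t(\theta_t)$ and $s_t\geq0$. If $s_t\|g_t\|^2\leq2(1-c)f_t(\theta_t)$ whenever $s_t>0$, then
\begin{equation}
c\sum_{t=1}^ns_tf_t(\theta_t)\leq\sum_{t=1}^ns_tf_t(\theta^*)+\frac12\|\theta_1-\theta^*\|^2.
\label{eq:path}
\end{equation}
\end{lemma}

\begin{proof}
Projection does not increase the distance to $\theta^*\in\Theta_0$, and convexity gives $g_t^\top(\theta_t-\theta^*)\geq f_t(\theta_t)-f_t(\theta^*)$. Hence
\[
\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2
\geq s_t\big(2g_t^\top(\theta_t-\theta^*)-s_t\|g_t\|^2\big)
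\geq2s_t\big(cf_t(\theta_t)-f_t(\theta^*)\big).
\]
Sum over $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hinge}}

Put $h_t=\max\{1-u_t,0\}$ and $m=\rho^*-1$. Update~\eqref{eq:sgd} is a gradient step on $f_t(\theta)=\rho^*-y_tx_t^\top\theta$ with $s_t=B_th_t/R^2$. If $s_t>0$, then $s_t\|x_t\|^2\leq h_t\leq h_t+m=f_t(\theta_t)$. Since $f_t(\theta^*)\leq0$ almost surely, Lemma~\ref{lem:path} with $c=1/2$ gives
\[
\sum_{t=1}^nB_th_t(h_t+m)\leq R^2S^2.
\]
From $\mu\sqrt{\ell(u_t)}\geq h_t/m$ we get $\pi_t\geq\frac\beta2h_t/(h_t+m)$, so $\pi_th_t(h_t+m)\geq\beta\ell(u_t)$. By \eqref{eq:coin}, therefore, $\beta\,\E\sum_{t=1}^n\ell(u_t)\leq R^2S^2$.

The inequality for $\bar\theta_n$ follows from convexity of $\ell$, because $(x_t,y_t,\theta_t)$ and $(x,y,\theta_t)$ have the same law. The bound on the number of samples follows from $\pi^*(v)\leq\frac\beta2\min\{\mu\sqrt v,1\}$ and the Cauchy--Schwarz inequality, which gives $\E\sum_{t=1}^n\sqrt{\ell(u_t)}\leq RS\sqrt{n/\beta}$. \qed

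\subsection{Proof of Theorem~\ref{thm:aws}}\label{app:aws}

Let $f_t=\ell(x_t,y_t,\cdot)-\ell_{\inf}(x_t,y_t)\geq0$ and $g_t=\nabla f_t(\theta_t)$. If $g_t=0$, then $z_t=\zeta_t=0$, and $f_t(\theta_t)=0$ by convexity. Otherwise \eqref{eq:smooth} gives $0\leq f_t(\theta_t-g_t/L)\leq f_t(\theta_t)-\|g_t\|^2/(2L)$, so that $\psi_t\leq2L$. This and \eqref{eq:pi} give, respectively,
\[
\kappa\leq\zeta_t\leq\rho\beta
\qquad\text{and}\qquad
z_t\psi_t\leq\frac{\beta\min\{1,\rho\psi_t\}}{\pi_t}\leq2(1-c).
\]
By the second bound, \eqref{eq:path} holds with $s_t=z_t$. Taking its expectation replaces $z_t$ by $\zeta_t$, by \eqref{eq:coin}. The first bound then yields
\[
c\kappa\,\E\sum_{t=1}^nf_t(\theta_t)\leq\rho\beta\,n\Lambda^*+\frac12\|\theta_1-\theta^*\|^2.
\]
Divide by $c\kappa n$. \qed

\subsection{Proof of Corollary~\ref{cor:logistic}}

Where the gradient is nonzero we have $x\neq0$ and $\ell_{\inf}=0$, so $\psi\leq R^2h(u)$ with $h=(\ell')^2/\ell$. Since $|\ell'(u)|=1/(1+e^u)=1-e^{-\ell(u)}\leq\min\{\ell(u),1\}$,
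\[
1/h(u)\geq\max\{1+e^u,\ \ell(u)\}.
\]
The first entry of the maximum gives (a), as $\rho R^2=1/(2L')$. For (b) it suffices to show that $1/h(u)\geq H(a)+(1-a)|u|$. If $u\geq0$, this follows from $1+e^u\geq2+u$ and $H(a)\leq\log2$. If $u<0$, concavity of the logarithm gives
\[
\ell(u)=\log\Big(a\cdot\frac1a+(1-a)\cdot\frac{e^{|u|}}{1-a}\Big)\geq H(a)+(1-a)|u|,
\]
as required. \qed

\subsection{Proof of Corollary~\ref{cor:tail}}

We keep the notation of Appendix~\ref{app:aws} and use the standard exponential supermartingale argument. If $\theta_1=\theta^*$, the sum vanishes almost surely by Theorem~\ref{thm:aws}. Otherwise put
\[
K=\frac{\|\theta_1-\theta^*\|^2}{2c},\qquad
X_t=\frac{z_tf_t(\theta_t)}{K}\geq0,\qquad
M_t=\E[X_t\mid\mathcal{F}_t]\geq\frac{\kappa f_t(\theta_t)}{K}.
\]
Almost surely $f_t(\theta^*)=0$ for all $t$, so \eqref{eq:path} gives $\sum_tX_t\leq1$. Since $e^{-v}\leq1-v/2$ on $[0,1]$, we have $\E[e^{-X_t}\mid\mathcal{F}_t]\leq e^{-M_t/2}$. By induction, $\E\exp\big(\sum_{t=1}^n(M_t/2-X_t)\big)\leq1$, and hence $\E\exp\big(\frac12\sum_{t=1}^nM_t\big)\leq e$. Monotone convergence and Markov's inequality show that $\sum_{t=1}^\infty M_t\leq2\log(e/\delta)$ with probability at least $1-\delta$. Multiply by $K/\kappa$. \qed

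\end{document}
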